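# Rescue: Matching the Optimal Curriculum up to a Constant Factor in RL Post-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated curricula for reinforcement learning (RL) post-training choose problems by their immediate value, although their purpose is to maximize final performance. We determine how well an online curator can serve that purpose when problems share parameters and interfere with one another. We consider small-step policy gradient with log-concave pass rates, which covers autoregressive linear softmax policies with one correct response per problem. If all initial pass rates are at least $\rho$, an online curator can come within $\epsilon$ of the **best clairvoyant $T$-step curriculum** in $O(\Gamma T)$ steps, where

$$\Gamma=\log\frac1\rho\cdot\left(\frac1\epsilon+\frac{1}{\rho\,\log^2(e+\epsilon/\rho)}\right).$$

This ratio is **optimal**, and it does not depend on the horizon, the dimension or the number of problems. The curator solves one planning problem, and the guarantee is NP-hard to attain in general. We also give an efficient curator, Rescue, that sees only binary rewards. With a constant slowdown, it competes with the geometric-mean pass rate of every curriculum that leaves no problem below $\rho$. In contrast, uniform sampling, intermediate-difficulty sampling and policy-improvement bandits can be **exponentially slower**, even when dynamic regret is zero.

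## 1 Introduction

RL post-training spends a limited number of updates on a large bank of problems, and a *curator* decides which problems receive them. Gu et al. (2026) pose the curator's task as maximizing the actor's total improvement over $T$ steps. Their Actor-Curator treats problems as bandit arms rewarded by one-step policy improvement, and they give a dynamic regret bound for it.

Dynamic regret compares choices along the trajectory that was actually run. Another curriculum would have produced another trajectory, so such a bound leaves the original objective open. The main obstacle is **cross-problem interference**, which Gu et al. explicitly set aside. Training on one problem helps some problems and harms others, and a problem that the actor has stopped solving gives almost no gradient with which to repair the harm.

We therefore ask: *how many more steps does an online curator need than the best curriculum designed with full knowledge?* For log-concave pass rates, the answer is a constant factor, and we determine its order. The proof never identifies the optimal curriculum. It shows that no curriculum can leave a ball of radius $O(\sqrt T)$ in $T$ steps, and that problem selection alone can match any policy in that ball in $O(T)$ steps.

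We make three contributions:

- **The optimal competitive ratio.** Matching upper and lower bounds hold for final accuracy, against all curricula and under arbitrary interference (Theorem 3). The upper bound covers sampled REINFORCE, RLOO and on-policy GRPO updates.
- **An efficient reward-only curator.** Rescue protects the lowest pass rate in a random pool and otherwise samples in inverse proportion to pass rate (Theorem 4).
- **An exponential separation.** With exact feedback, the selection signals compared by Gu et al., including their own, stall for exponentially long on a bank with two types of problem (Theorem 5).

## 2 Problem formulation

### 2.1 RL post-training setting

Let $\mathcal X$ be a finite problem bank with evaluation distribution $p$. The actor has parameters $\theta\in\mathbb R^d$ and starts at $\theta^0=0$. Rewards are binary. Write $J_x(\theta)>0$ for the pass rate on problem $x$, and set

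$$J(\theta)=\mathbb E_{x\sim p}J_x(\theta),\qquad \ell_x(\theta)=-\log J_x(\theta).$$

**Assumption 1.** Each $\ell_x$ is differentiable, convex and 1-Lipschitz, and $J_x(0)\ge\rho$.

The main example is an autoregressive policy

$$\pi_\theta(a\mid s)\propto\pi_0(a\mid s)\,e^{\langle\theta,\phi(s,a)\rangle}$$

with bounded features and one correct response per problem (App. A). We assume nothing about how the features of different problems relate, and $J$ need not be concave.

Throughout, $\rho\le e^{-3}$, $B=\log(1/\rho)$ and $0<\epsilon\le1/16$. The letters $c,C$ denote positive absolute constants, and $\sigma$ is the logistic function.

### 2.2 Training dynamics

At step $t$ the curator chooses a distribution $q^t$ on $\mathcal X$, from which the actor's batch is formed.

**Assumption 2.** The update is $\theta^{t+1}=\theta^t+\eta g^t$, where $g^t$ is a function of $\theta^t$, $q^t$ and a fresh random seed, and $\|g^t\|\le1$. Its conditional mean is

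$$\bar g^t=\sum_x q^t(x)\,\omega_x(\theta^t)\,\nabla J_x(\theta^t),\qquad 1\le\omega_x\le\kappa. \tag{1}$$

Exact gradients, REINFORCE and RLOO have $\kappa=1$. On-policy GRPO with groups of size $G\ge2$ has $\kappa=\sqrt{G-1}$ (App. A). The batch size is arbitrary. Our upper bounds for horizon $T$ require

$$\eta\le\frac{c\,\min(\rho,\epsilon)^2}{\kappa^3\log^3\big(\kappa T/(\rho\epsilon)\big)}. \tag{2}$$

### 2.3 Competing with the optimal curriculum

A *curriculum* is any rule for choosing $q^t$ from the past. It may use full knowledge of the bank and the actor. Our benchmark is

$$\mathrm{OPT}_T=\sup_{\text{curricula}}\ \mathbb E\max_{t\le T}J(\theta^t).$$

Since $\sum_{t<T}(J(\theta^{t+1})-J(\theta^t))=J(\theta^T)-J(0)$, the optimum of the objective of Gu et al. is at most $\mathrm{OPT}_T-J(0)$.

An *online curator* drives the same actor with the same step size, but reaches the bank only through independent draws from $p$. It can inspect and train on drawn problems only. Its expected number of draws may be any function of $(\rho,\epsilon,\eta,\kappa,T)$, but may not grow with the bank.

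A *reward-only* curator sees only the rewards of rollouts of the current actor. A *model-aware* curator also learns the function $J_x(\cdot)$ of each drawn problem. In the main example, one successful rollout reveals that function to anyone who holds the model. This takes at most $1/\rho$ rollouts of the initial actor in expectation.

### 2.4 Challenges of competing online

- **Counterfactual trajectories.** The benchmark may exploit transfer that the curator never observes.
- **Vanishing signal.** The gradient on $x$ is at most $J_x$, so a neglected problem can become very slow to recover.
- **Accumulating noise.** Pass rates must be protected for the whole run, with a step size that shrinks only polylogarithmically in $T$.

## 3 Method

Convexity of $\ell_x$ gives, for all $\theta$ and $u$,

$$\langle\nabla J_x(\theta),\,u-\theta\rangle\ \ge\ J_x(\theta)\,\big(\ell_x(\theta)-\ell_x(u)\big). \tag{3}$$

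We use (3) with $u=0$ to limit the benchmark, and with $u$ a target policy to analyze the curator.

### 3.1 A speed limit for every curriculum

Let $D_T=\sqrt{4\kappa\eta BT}$.

**Theorem 1 (Speed limit).** *If $\eta\le B/32$, every curriculum satisfies $\max_{t\le T}\|\theta^t\|\le D_T$ with probability at least $1-e^{-B/(32\eta)}$.*

A problem can push the actor away from its initialization only in proportion to the log pass rate it has gained, and that gain is at most $B$. The proof is in App. B.

### 3.2 Steering by problem selection

Conversely, any policy in this ball can be matched on all problems at once.

> **Algorithm 1: Steer$(P,u,\epsilon)$**
>
> Input: a finite list $P$ of problems and a target $u$. Let $S=\{x\in P:J_x(u)\ge\epsilon\}$. At each step:
>
> 1. **Rescue step.** If some $x\in S$ has $J_x(\theta^t)<\epsilon/e$, train on a problem of $S$ with the lowest pass rate.
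> 2. **Ordinary step.** Otherwise, train on any $x\in S$ with $J_x(\theta^t)<J_x(u)-\epsilon$.
> 3. If there is no such problem, stop.

**Theorem 2 (Steering).** *Assume (2) and $\|u\|\le D_T$. With probability at least $9/10$, Algorithm 1 stops within $C\kappa\Gamma T$ steps. When it stops, $J_x(\theta)\ge J_x(u)-\epsilon$ for every $x\in P$.*

Rescuing one problem can damage others, and the damage could in principle compound. Lemma 3 rules this out. With high probability, an entire run of rescues lowers the minimum pass rate by at most a factor $e$, whatever the size of $S$. App. C proves the lemma and the theorem.

### 3.3 Reward-only curation

Algorithm 1 needs a target. Algorithm 2 keeps the rescue step and replaces the target with inverse-pass-rate sampling. Its parameters are

$$N=\Big\lceil \frac{C\kappa^2BT}{\rho\epsilon}\Big\rceil,\qquad M=\Big\lceil\frac{e^3}{\rho}\log\frac{B+3}{\epsilon}\Big\rceil,\qquad \mu=\min\Big(\epsilon,\frac1M\Big),\qquad \delta=\frac{\mu}{60},$$

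$$n=\Big\lceil\frac N\delta\Big\rceil,\qquad \zeta=\frac1{40\kappa\log(eN)},\qquad k=\Big\lceil\frac{C\log(nN/\delta)}{\rho\zeta^2}\Big\rceil .$$

> **Algorithm 2: Rescue**
>
> Draw a pool of $n$ problems from $p$, with independent uniform priorities for breaking ties. At each of $N$ steps:
>
> 1. **Probe.** Estimate each pooled pass rate from $k$ rollouts.
> 2. **Rescue step.** If the lowest estimate is below $\rho/4$, train on that problem.
> 3. **Ordinary step.** Otherwise, draw $x\sim p$ and a uniform $j\in\{0,\dots,M-1\}$. Accept $x$ if $j$ rollouts on it all fail. Repeat until a problem is accepted, and train on it.

The pool does not grow with the bank. A fresh problem can fall far below the floor only if it would have been rescued had it been in the pool, and at most $N$ pooled problems are ever rescued.

## 4 Theoretical results

### 4.1 Main results

**Theorem 3 (Optimal competitive ratio).**

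*(a) Assume (2). There is a model-aware online curator that, on every instance and with probability at least $3/4$, stops within $C\kappa\Gamma T$ steps at a policy with $J\ge\mathrm{OPT}_T-\epsilon$.*

*(b) Let $\eta\le1$ and $\eta T\ge100B$. For every model-aware online curator there is an instance on which, with probability at least $9/10$, it needs at least $c\Gamma T$ steps to reach $\mathrm{OPT}_T-\epsilon$. The instance has $d=1$, two responses per problem and exact gradients.*

The conditions of the two parts are compatible for all large $T$. For fixed $\kappa$, the minimax ratio is therefore $\Theta(\Gamma)$. The term in $\rho$ pays for starting on problems that are rarely solved. The term in $\epsilon$ pays for finishing problems that are rarely failed.

The curator in (a) draws a pool, maximizes pool accuracy over the ball of radius $D_T$, and steers to the maximizer. Both parts are proved in App. D.

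**Theorem 4 (Reward-only guarantee).** *Assume (2). Suppose that some $u$ with $\|u\|\le D_T$ has $J_x(u)\ge\rho$ for all $x$, and let $\lambda=\mathbb E_{x\sim p}\ell_x(u)$. With probability at least $3/4$, Rescue reaches $J\ge e^{-\kappa\lambda}-3\epsilon$ within*

$$C\kappa\Big(\frac B\epsilon+\frac B\rho+\frac{\kappa\lambda}{\rho\epsilon}\Big)T$$

*steps. It knows neither $u$ nor $\lambda$.*

The proof is in App. E. By Theorem 1, the norm condition holds with high probability for whatever a curriculum produces in $T$ steps. So for $\kappa=1$, Rescue attains, up to $3\epsilon$, the geometric-mean pass rate of any curriculum that leaves no problem below $\rho$.

If that curriculum has error $\alpha=1-J(u)$, then $\lambda\le B\alpha/(1-\rho)$, and Rescue has error at most $2\kappa B\alpha+3\epsilon$. When $\kappa\lambda\le\epsilon$, its step bound is within a factor $O(B^2)$ of Theorem 3(a).

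**Overhead.** For fixed $\rho,\epsilon,\kappa$, Rescue uses $\tilde O(T^2)$ extra rollouts in expectation, whatever the actor's batch size. In the main example, a forward pass on one stored solution gives the exact pass rate. The extra cost is then $O(T)$ rollouts and $O(T^2)$ forward passes.

### 4.2 Baselines

Consider three scores for a problem:

1. any increasing function of $J_x(1-J_x)$, such as closeness to a 50% pass rate (Gao et al., 2025) or mean absolute advantage (Chen et al., 2025);
2. the utility of Gu et al., which equals $p(x)\big(J_x(\theta^{t+1})-J_x(\theta^t)\big)$;
3. the true first-order gain from training on $x$, namely $\langle\nabla J,\nabla J_x\rangle$.

Call a curator *order-preserving* for a score if it gives $x$ at least as much probability as $x'$ whenever $x$ has scored at least as high at every step so far. Examples are uniform sampling, top-score selection with ties shared equally, softmax of running averages, and exponentiated gradient from a uniform start.

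**Theorem 5 (Exponential separation).** *Fix a rational $\beta\in(0,1/16]$. For every large $m$ there is a bank with uniform $p$, $d=2$ and $\rho=\beta/50$ on which the following hold, with exact gradients and $\eta=\log^{-4}m$.*

- *Rescue reaches $J\ge1-4\beta$ in $O_\beta(m\log^4m)$ steps, with probability at least $3/4$.*
- *Every curator that is order-preserving for one of the three exact scores has $J\le2\beta$ for the first $e^{m/2}$ steps.*
- *The same bound $J\le2\beta$ holds for a curator with zero dynamic regret for score 2.*

The failure includes score 3, so more accurate credit assignment does not remove it. The proof is in App. F.

### 4.3 Ablations

Two restrictions in our results cannot simply be dropped. App. F gives the proofs.

**Proposition 6.**

*(a) Without log-concavity, no online curator has a finite competitive ratio. This already holds for linear softmax policies with at most two correct responses per problem.*

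*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time curator reaches $J\ge0.51$ in polynomially many steps on all instances with $\mathrm{OPT}_T\ge0.99$. This holds under Assumptions 1 and 2, with $T$ polynomial in the input size, even if the curator is given the whole bank.*

Part (b) explains why the efficient curator of Theorem 4 has a restricted benchmark.

## 5 Related work

**RLVR theory.** Rajaraman et al. (2026) use boosting to build an ensemble whose rollout cost separates into a coverage term and an accuracy term. Mousavi-Hosseini and Erdogdu (2026) obtain $\tilde O((1/\rho+1/\epsilon)/\gamma^2)$ reward queries for linear autoregressive models with margin $\gamma$, drawing exploration samples from the base model. Huang et al. (2026) show that REINFORCE can lose coverage and stall, and they repair this by regularizing toward a periodically reset reference. These works design the learner and bound its cost over a class of instances. We keep an on-policy actor fixed and compare with the best curriculum on each instance, without a margin or realizability assumption.

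**Optimal curricula.** Lopes and Oudeyer (2012) justify greedy task selection under diminishing returns. For improving bandits with independent arms, the best approximation factor grows with the number of arms (Blum and Ravichandran, 2025). Xu and Tewari (2022) compare oracle and adaptive curricula statistically in multitask linear regression. In machine teaching, Liu et al. (2017) steer a gradient learner greedily to a known target, and Lessard et al. (2019) show that time-optimal sequences can be much shorter than heuristic ones. Pappalardo et al. (2026) describe what learning progress omits from the optimal decision. To our knowledge, no earlier work gives a constant competitive ratio against all curricula for policy gradient with shared parameters.

**Techniques.** The norm estimate behind Theorem 1 is of the kind used in Novikoff's (1962) perceptron proof. Liu and Zhu (2016) use a related estimate to bound the size of batch teaching sets. Lemma 3 adapts the suffix averaging of Shamir and Zhang (2013). Our generalization arguments are sample compression (Littlestone and Warmuth, 1986) and leave-one-out sampling (Gärtner and Welzl, 2001). Inverse-pass-rate weighting as a way to optimize log pass rates appears in Xiong et al. (2025) and Tajwar et al. (2026). The mechanism in Theorem 5 is the ray interference of Schaul et al. (2019).

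## 6 Limitations

Log-concavity generally fails under feature learning and when problems have several distinct correct responses. The ratio is large when some initial pass rates are very small. We analyze plain gradient steps of size (2), without adaptive optimizers or batch reuse.

The ratio counts actor updates. We do not know whether a reward-only curator can also keep its total rollouts nearly linear in $T$. Theorem 5 is a worst-case statement about exact scores and does not contradict the empirical gains of Gu et al. We report no experiments.

## 7 Conclusion

With log-concave pass rates, full knowledge of the bank is worth a factor $\Theta(\Gamma)$ in training steps, however the problems interact. The curators that achieve constant ratios share one rule: they return to a problem before the actor stops solving it. Curators that follow immediate improvement can abandon such problems, at an exponential cost.

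## A Policies and actors covered

In the main example, $\ell_x$ is a sum over tokens of log-sum-exp terms minus affine terms, so it is convex. If $\|\nabla\log\pi_\theta(y\mid x)\|\le L$ for all responses, rescaling $\theta$ makes $L=1$ and replaces $\eta$ by $\eta L^2$.

REINFORCE and RLOO are unbiased for $\nabla J_x$. Their mean absolute advantage is at most 1, so $\|g^t\|\le1$.

For GRPO, let $\hat p$ be a group's success rate and $V=\hat p(1-\hat p)$. The advantages are $(r_i-\hat p)/\sqrt V$, or zero if $V=0$. Their mean absolute value is $2\sqrt V\le1$. Correct rollouts have mean score $\nabla J_x/J_x$, and incorrect ones have mean score $-\nabla J_x/(1-J_x)$. Hence

$$\omega_x=\frac{\mathbb E\sqrt V}{J_x(1-J_x)}.$$

We have $2V\le\sqrt V\le GV/\sqrt{G-1}$ and $\mathbb EV=\frac{G-1}GJ_x(1-J_x)$. Thus $1\le\omega_x\le\sqrt{G-1}$.

## B Basic estimates and the speed limit

Conditional means are taken after any probes of step $t$. If a curator draws one problem from a distribution $q$ and trains on it, we regard the draw as part of the step, so that (1) holds with $q^t=q$. A stopped run is continued arbitrarily.

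For every $u$,

$$\|\theta^{t+1}-u\|^2\le\|\theta^t-u\|^2-2\eta\langle g^t,u-\theta^t\rangle+\eta^2. \tag{4}$$

**Lemma 1 (Progress).** *Fix $u$ and bounded stopping times $\tau\le\tau'$. If $\langle\bar g^t,u-\theta^t\rangle\ge\gamma\ge\eta$ whenever $\tau\le t<\tau'$, then*

$$\mathbb E\|\theta^{\tau'}-u\|^2+\eta\gamma\,\mathbb E[\tau'-\tau]\le\mathbb E\|\theta^\tau-u\|^2 .$$

*Proof.* Multiply (4) by $\mathbf 1\{\tau\le t<\tau'\}$, take expectations and sum over $t$. ∎

We call $\langle\bar g^t,u-\theta^t\rangle$ the *progress toward $u$* of step $t$.

**Lemma 2 (One window).** *Fix integers $s\ge0$ and $h\ge1$, and reals $A>0$ and $\Lambda\ge1$ with $\eta\le A/(32\Lambda)$. Outside an event of probability at most $e^{-\Lambda}$, the following holds. If $\langle\bar g^r,\theta^r-\theta^s\rangle\le A$ for all $s\le r<s+h$, then*

$$\max_{s\le r\le s+h}\|\theta^r-\theta^s\|^2\le4\eta Ah,\qquad \sum_{r=s}^{s+h-1}\langle\bar g^r,\theta^s-\theta^r\rangle\le3h\sqrt{\eta A\Lambda}.$$

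*Proof.* Put $R^2=4\eta Ah$. Each martingale difference

$$X_r=\langle g^r-\bar g^r,\theta^r-\theta^s\rangle\,\mathbf 1\{\|\theta^r-\theta^s\|\le R\}$$

lies conditionally in an interval of length $2R$. By the maximal Azuma–Hoeffding inequality, outside probability $e^{-\Lambda}$ all partial sums in the window are at most

$$a=R\sqrt{2h\Lambda}=h\sqrt{8\eta A\Lambda}\le hA/2.$$

Suppose $\theta^s,\dots,\theta^t$ are within $R$ of $\theta^s$, where $t<s+h$. Summing (4) with $u=\theta^s$ gives

$$\|\theta^{t+1}-\theta^s\|^2\le2\eta\sum_{r=s}^t\langle\bar g^r,\theta^r-\theta^s\rangle+2\eta a+\eta^2h\le\eta h(3A+\eta)\le R^2 .$$

Induction proves the first claim. At $t=s+h-1$ the left side is nonnegative, so the sum in the second claim is at most $a+\eta h/2\le3h\sqrt{\eta A\Lambda}$. ∎

**Proof of Theorem 1.** By (1) and (3) with $u=0$, every step satisfies $\langle\bar g^t,\theta^t\rangle\le\kappa B$. Apply Lemma 2 with $s=0$, $h=T$, $A=\kappa B$ and $\Lambda=B/(32\eta)$. ∎

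## C Steering analysis

### C.1 Rescue runs preserve the floor

Fix a nonempty finite list $S$ of problems before training. Put $F(\theta)=\max_{x\in S}\ell_x(\theta)$ and $F_t=F(\theta^t)$. Then $|F_{t+1}-F_t|\le\eta$.

For a horizon $N$, let $\zeta=1/(40\kappa\log(eN))$. Step $t$ is an *accurate rescue* if it trains on one problem $x_t\in S$, determined by the past and the probes, with $\ell_{x_t}(\theta^t)\ge F_t-\zeta$.

**Lemma 3.** *Let $b\ge0$, $\delta\le1/3$ and $\eta\le c\,e^{-2b}/(\kappa^3\log^3(N/\delta))$. With probability at least $1-\delta$, the following holds for all $s\le t<N$. If $F_s\le b$ and steps $s,\dots,t$ are accurate rescues, then $F_{t+1}\le F_s+1$.*

*Proof.* Apply Lemma 2 to all of the at most $N^2$ windows, with $A=2\kappa$ and $\Lambda=\log(N^2/\delta)$. Work on the event that it holds for all of them. The step-size condition gives $3\sqrt{\eta A\Lambda}\le\zeta e^{-b-1}$.

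Suppose the claim fails, and take a shortest violating window $[s,t]$. For $s\le r\le t$ we have

$$F_s\le F_r\le F_s+1.$$

Indeed, if the first inequality failed then $[r,t]$ would be a shorter violation, and if the second failed then $[s,r-1]$ would be. The weights $\alpha_r=\omega_{x_r}(\theta^r)J_{x_r}(\theta^r)$ therefore satisfy

$$e^{-F_s-1}\le\alpha_r\le\kappa\min(1,e^{1-F_s}).$$

For $s\le j\le r\le t$, inequality (3) gives

$$\langle\bar g^r,\theta^j-\theta^r\rangle\ge\alpha_r(F_r-\zeta-F_j)\ge-2\kappa .$$

So the hypothesis of Lemma 2 holds on each window $[j,t]$. With $W_j=\sum_{r=j}^t\alpha_r$, its second conclusion yields

$$\sum_{r=j}^t\alpha_r(F_r-\zeta-F_j)\le(t-j+1)\,\zeta e^{-b-1}\le\zeta W_j .$$

Thus the suffix averages $\bar F_j=W_j^{-1}\sum_{r=j}^t\alpha_rF_r$ satisfy $\bar F_j\le F_j+2\zeta$. For $j<t$,

$$\bar F_{j+1}-\bar F_j=\frac{\alpha_j}{W_{j+1}}\,(\bar F_j-F_j)\le\frac{2\zeta e^2\kappa}{t-j}.$$

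Summing over $j$ gives

$$F_t=\bar F_t\le F_s+2\zeta\big(1+e^2\kappa\log(eN)\big)\le F_s+\tfrac12 .$$

Hence $F_{t+1}\le F_s+\frac12+\eta\le F_s+1$, a contradiction. ∎

### C.2 Proof of Theorem 2

The guarantee on stopping is immediate, because problems outside $S$ have $J_x(u)<\epsilon$. If $S$ is empty, the algorithm stops at once. Otherwise put

$$b_0=\log(1/\epsilon),\qquad H=\max(1,\lceil B-b_0\rceil),\qquad u_j=\frac jH\,u\quad(1\le j\le H).$$

Since $F(0)\le B\le b_0+H$ and $F(u)\le b_0$, convexity gives $F(u_j)\le b_0+H-j$.

For $j\le H$, let $\tau_j$ be the first time with $F_t\le b_0+H-j+1$. Let $\tau_{H+1}$ be the time at which the algorithm stops. Then $0=\tau_1\le\dots\le\tau_{H+1}$.

Apply Lemma 3 with $N=\lceil C\kappa\Gamma T\rceil$, $b=\max(B,b_0)+2$ and $\delta=1/20$, as (2) permits. Let $\bar\tau$ be the first time at which $F$ violates its conclusion, or $N$ if that is earlier. We bound the progress of steps $t<\bar\tau$.

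**Phase $j$, for $2\le j\le H$.** Here $H\ge2$, so $b_0+H\le B+1$. All steps with $\tau_{j-1}\le t<\tau_j$ are rescues. By Lemma 3,

$$b_0+H-j+1<F_t\le b_0+H-j+3\le B+4-j .$$

By (3), their progress toward $u_j$ is at least $e^{-F_t}(F_t-F(u_j))\ge\rho e^{j-4}$.

**Last phase.** Let $\tau_H\le t<\tau_{H+1}$. Each run of rescues now follows an ordinary step, so it starts with $F\le b_0+1+\eta$. Hence $F_t\le b_0+3$, and a rescue makes progress at least $\epsilon e^{-3}$ toward $u$. An ordinary step has $J_x\ge\epsilon/e$, so its progress is at least

$$J_x\log(1+\epsilon/J_x)\ge\frac{J_x\,\epsilon}{J_x+\epsilon}\ge\epsilon e^{-3}.$$

**Summing the phases.** Truncate every $\tau_j$ at $\bar\tau$, and let $d_j^2=\mathbb E\|\theta^{\tau_j\wedge\bar\tau}-u_j\|^2$. We have $d_1=\|u\|/H$. By Minkowski's inequality, phase $j$ starts at root-mean-square distance at most $d_{j-1}+\|u\|/H$ from $u_j$. Lemma 1 and induction bound both this distance and $d_j$ by $j\|u\|/H$. The same lemma bounds the lengths of the phases:

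$$\mathbb E[\tau_{H+1}\wedge\bar\tau]\le\frac{\|u\|^2}{\eta}\left(\sum_{j=2}^H\frac{j^2e^{4-j}}{\rho H^2}+\frac{e^3}{\epsilon}\right)\le C_1\kappa\Gamma T .$$

Here $C_1$ is absolute, and we used $H\ge\frac12\log(e+\epsilon/\rho)$.

Take $C\ge20C_1$. Markov's inequality gives $\Pr(\tau_{H+1}\wedge\bar\tau\ge N)\le1/20$, and Lemma 3 gives $\Pr(\bar\tau<N)\le1/20$. Outside these two events, $\tau_{H+1}<N$. ∎

## D Competitive ratio

### D.1 Proof of Theorem 3(a)

Let $N=O(\kappa\Gamma T)$ be the step bound of Theorem 2 for accuracy $\epsilon/4$. Draw a pool $P=(x_1,\dots,x_n)$ with $n=\lceil CN\epsilon^{-2}\log(N/\epsilon)\rceil$, and let $\hat J=\frac1n\sum_iJ_{x_i}$. Choose $u$ to maximize $\hat J$ on the ball of radius $D_T$. Run Steer$(P,u,\epsilon/4)$ for at most $N$ steps, and call its output $\theta$.

Let $u^\star$ maximize $J$ on the same ball. We combine four bounds.

1. By Theorem 1 and (2), $\mathrm{OPT}_T\le J(u^\star)+\epsilon/4$.
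2. By Hoeffding's inequality, $\hat J(u)\ge\hat J(u^\star)\ge J(u^\star)-\epsilon/4$ with probability at least $0.95$.
3. By Theorem 2, applied conditionally on the pool, $\hat J(\theta)\ge\hat J(u)-\epsilon/4$ with probability at least $0.9$.
4. With probability at least $0.95$, $J(\theta)\ge\hat J(\theta)-\epsilon/4$.

To prove the fourth, fix the actor's seeds. For a sequence $I$ of at most $N$ pool indices, let $\theta_I$ result from training on those problems in order. It is independent of the pool entries not listed in $I$. Hoeffding's inequality on those entries gives

$$\Pr\big(\hat J(\theta_I)-J(\theta_I)>N/n+\epsilon/8\big)\le e^{-n\epsilon^2/32}.$$

There are at most $(n+1)^N$ sequences, and the output is one of the $\theta_I$. A union bound and the choice of $n$ prove the claim.

All four bounds hold together with probability at least $0.8$. ∎

### D.2 Proof of Theorem 3(b)

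Let $K=\lfloor B\rfloor-1\ge B/3$ and $R=\sqrt{\eta TK/6}\ge4K$. The bank has one main problem and $K+1$ helpers:

$$J_{\rm main}(\theta)=\sigma(z_0+H\theta/R),\qquad J_j(\theta)=\sigma(K\theta/R-j)\quad(0\le j\le K).$$

We use two choices of $(z_0,H)$, the second only when $\rho\le\epsilon$. In the table, $\bar s$ bounds $\sigma'$ on $[z_0,z_0+1]$.

| $z_0$ | $H$ | $\sigma(z_0+1)$ | $\sigma(z_0+H)$ | $\bar s$ |
|---|---|---|---|---|
| $\log\frac1{8\epsilon}$ | $4$ | $\le1-2.4\epsilon$ | $\ge1-0.2\epsilon$ | $8\epsilon$ |
| $\log(2\rho)$ | $\log\frac{8\epsilon}\rho$ | $\le6\epsilon$ | $\ge8\epsilon$ | $6\rho$ |

In both cases $H\le R$ and all initial pass rates are at least $\rho$, so Assumption 1 holds. If the curator makes at most $n\ge1$ draws in expectation, give the helpers total mass $\mu=\min(\epsilon/4,1/(10n))$.

**The benchmark.** At every $\theta\in[0,R]$, some helper has logit in $[-\frac12,\frac12]$, where $\sigma'>1/5$. Training on it increases $\theta$ by at least $\eta K/(5R)$. So a curriculum reaches $\theta\ge R$ within $T$ steps, and $\mathrm{OPT}_T\ge\sigma(z_0+H)-\mu$.

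**The online curator.** With probability at least $9/10$ it never draws a helper. While the main logit is at most $z_0+1$, we have

$$J\le\sigma(z_0+1)+\mu\le\mathrm{OPT}_T-2\epsilon+2\mu<\mathrm{OPT}_T-\epsilon .$$

In this range, each step raises the logit by at most $\eta(H/R)^2\bar s$. The curator therefore needs at least $TK/(6H^2\bar s)$ steps.

The two rows give constant multiples of the two terms of $\Gamma T$. Choose the row with the larger bound. When $\rho>\epsilon$, the first term of $\Gamma$ dominates and the first row suffices. ∎

## E Proof of Theorem 4

**Step 1: the pool is protected.** Consider Rescue with a pool of size $n$ or $n+1$, and let $F_t$ be the largest pooled loss. By Chernoff's inequality, outside probability $\delta$ every estimate of a pass rate of at least $\rho e^{-3}$ is correct within a factor $e^{\zeta/2}$. Also apply Lemma 3 with $b=B+2$.

On these events we show by induction that $F_t\le B+3$ for all $t\le N$. Suppose this holds up to time $t$. Then all rescues so far are accurate. An ordinary step $r\le t$ has $F_r\le B+\log4+\zeta/2$, and hence $F_{r+1}\le B+2$. Since also $F_0\le B$, every run of rescues starts with $F\le B+2$. Lemma 3 then gives $F_{t+1}\le B+3$. The total failure probability is at most $2\delta$.

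**Step 2: the bank is protected.** Let $L$ be the $p$-mass of problems whose loss exceeds $B+3$ at some time $t\le N$.

Draw one more problem $x_{n+1}$, with its own priority and probe seeds. Run Rescue on the enlarged pool with all other randomness unchanged. At most $N$ pool entries are rescued. By exchangeability, entry $n+1$ is rescued with probability at most $N/(n+1)\le\delta$.

If it is never rescued, the two runs have identical iterates. If Step 1 also holds for the enlarged run, then $\ell_{x_{n+1}}\le B+3$ along the original run. That run is independent of $x_{n+1}$, so $\mathbb EL\le3\delta$. Hence $\Pr(L>\mu)\le1/20$.

**Step 3: every step makes progress.** Define

$$\mathcal G_t=\{x:\ell_x(\theta^t)\le B+3\},\qquad A_t=\mathbb E_p\big[\ell_x(\theta^t)\mathbf 1_{\mathcal G_t}\big],\qquad A_\star=\kappa\lambda+2\epsilon .$$

Call time $t$ *bad* if $F_t>B+3$, if $p(\mathcal G_t^c)>\mu$, or if a probe at time $t$ errs by more than a factor $e^{\zeta/2}$. By Steps 1 and 2, a bad time occurs with probability at most $1/10$.

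Let $\tau$ be the first time that is bad, has $A_t<A_\star$, or equals $N$. Fix $t<\tau$.

A rescued problem has $B+1\le\ell_x(\theta^t)\le B+3$, while $\ell_x(u)\le B$. By (3), a rescue makes progress at least $\rho e^{-3}$ toward $u$.

An ordinary step has $q^t(x)=p(x)v_x/Z$, where

$$v_x=\sum_{j<M}(1-J_x)^j\le\min(M,1/J_x),\qquad Z=\mathbb E_pv_x .$$

Put $w_x=J_xv_x=1-(1-J_x)^M\le1$. On $\mathcal G_t$, the choice of $M$ gives $(1-w_x)\ell_x\le\epsilon$. Convexity of the exponential gives $e^{\ell_x}\le1+21\ell_x/(\rho B)$ there. Since $M\mu\le1$, it follows that $Z\le2+21A_t/(\rho B)$. By (3), the progress is at least

$$\frac{\mathbb E_p\big[\omega_xw_x(\ell_x(\theta^t)-\ell_x(u))\big]}{Z}\ \ge\ \frac{A_t-\epsilon-\kappa\lambda}{2+21A_t/(\rho B)}\ \ge\ \frac{\epsilon}{2+21A_\star/(\rho B)} .$$

The last inequality holds because the middle expression increases with $A_t$.

**Step 4: conclusion.** Let $\gamma$ be the smaller of the two progress bounds. Then

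$$\frac1\gamma=O\Big(\frac1\epsilon+\frac1\rho+\frac{\kappa\lambda}{\rho B\epsilon}\Big).$$

Since $\lambda\le B$, condition (2) gives $\eta\le\gamma$, and the choice of $N$ gives $40\kappa BT/\gamma\le N$. Lemma 1 yields $\mathbb E\tau\le4\kappa BT/\gamma$.

So with probability at least $0.8$, no time is bad and $\tau<40\kappa BT/\gamma$. Then $A_\tau<A_\star$, and Jensen's inequality gives

$$J(\theta^\tau)\ge\mathbb E_p\exp\big(-\ell_x(\theta^\tau)\mathbf 1_{\mathcal G_\tau}\big)-\mu\ge e^{-A_\star}-\epsilon\ge e^{-\kappa\lambda}-3\epsilon .\qquad∎$$

## F Baselines and ablations

### F.1 Proof of Theorem 5

Take unit vectors $\phi_1,\phi_2$ with $\langle\phi_1,\phi_2\rangle=-(1-1/m)$. A fraction $\beta$ of the problems have type 1, and the rest have type 2. Type $i$ has pass rate $\sigma(z_i)$, where

$$z_1=\langle\phi_1,\theta\rangle,\qquad z_2=\log(\beta/48)+\langle\phi_2,\theta\rangle .$$

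**Rescue.** Let $L=\log(48/\beta^2)$ and $u=mL(\phi_1+\phi_2)$. Both logits at $u$ are at least $\log(1/\beta)$, so $\lambda\le\beta$. Also $\|u\|^2=2mL^2$. Apply Theorem 4 with $\epsilon=\beta$ and $T=\lceil mL^2/\eta\rceil$. Condition (2) holds for large $m$.

**The baselines.** Write $\theta=a_1\phi_1+a_2\phi_2$ and $s_i=\sigma'(z_i)$. A step that gives total mass $q_i$ to type $i$ has $\Delta a_i=\eta q_is_i$. Note that

$$z_1+z_2=\log(\beta/48)+(a_1+a_2)/m .$$

Let $\mathcal R$ be the region where $z_1\ge0$ and $a_1+a_2\le m$. In $\mathcal R$,

$$s_2\le e^{z_2}\le\tfrac\beta{16}e^{-z_1}\le\tfrac\beta4s_1,\qquad J\le2\beta .$$

Score 1 favors type 1 in $\mathcal R$, because $s_1>s_2$. So does score 3, because its values on the two types satisfy

$$s_1\big(\beta s_1-(1-\beta)(1-\tfrac1m)s_2\big)>0>s_2\big((1-\beta)s_2-\beta(1-\tfrac1m)s_1\big).$$

A step from $\mathcal R$ with $q_1\ge\beta$ has $\Delta a_2\le\Delta a_1/4$. Hence

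$$\Delta z_2<0<\tfrac34\Delta a_1\le\Delta z_1\le\eta e^{-z_1}.$$

On such a step, score 2 is positive for type 1 and negative for type 2. Also, $e^{z_1}$ grows by at most $2\eta$.

Suppose the first $t\le e^{m/2}$ steps are all of this kind. Then $z_1\ge0$ and, for large $m$,

$$a_1+a_2\le\tfrac54a_1\le\tfrac53z_1\le\tfrac53\log(1+2\eta t)\le m .$$

So $\theta^t\in\mathcal R$, and every score so far has favored type 1. An order-preserving curator again chooses $q_1\ge\beta$. Induction proves the second claim.

The same induction covers the curator that always trains on type 1. At each of these steps it selects only problems of maximal score 2, so its dynamic regret is zero. ∎

### F.2 Proof of Proposition 6

**(a)** Use $d=1$ and exact gradients. The main problem has two correct responses with softmax weights $1$ and $e^\theta/8$, and two wrong responses with weights $1$ and $e^{\theta/2}$. Its initial pass rate is $9/25$.

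For $\theta\le0$, its pass rate is at most $1/2$, and the derivative of its log-odds is at most $e^\theta/8-e^{\theta/2}/4<0$. Training on it alone keeps $\theta\le0$ forever.

Add a helper with pass rate $\sigma(\theta)$. Training on the helper sends $\theta$ to infinity and both pass rates to 1. So $\mathrm{OPT}_T\ge0.9$ for some $T$ that depends only on $\eta$. Give the helper a mass small enough that the online curator never draws it, with probability at least $9/10$, as in App. D.2. On that event its accuracy never exceeds $0.6$.

**(b)** Feldman et al. (2012) prove the following for every constant $\delta>0$. Given a distribution of labeled examples in $\{0,1\}^d$ on which some monomial has agreement at least $1-\delta$, it is NP-hard to find a halfspace with agreement at least $1/2+\delta$. Take $\delta=1/300$.

Turn each example $(a,y)$, with $y=\pm1$, into a problem with

$$J_x(\theta)=\sigma\big(y\,f_\theta(a)\big),\qquad f_\theta(a)=\frac{\langle\theta,(a,1)\rangle}{\sqrt{d+1}} .$$

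A monomial is the sign of an affine function with coefficients of size $O(d)$ and absolute value at least $1/2$ on the cube. So some $u$ of norm $\mathrm{poly}(d)$ has $J(u)\ge1-2\delta$.

Apply Theorem 2 to the whole bank, with $\epsilon=\delta$, exact gradients and fixed tie-breaking. The run is deterministic, so $\mathrm{OPT}_T\ge1-3\delta=0.99$ for some polynomial $T$ and $1/\eta$.

If $\xi$ is a logistic random variable, then $\sigma(yf)=\Pr(y(f-\xi)>0)$. Thus $J(\theta)$ is an average of the agreements of the halfspaces $\operatorname{sign}(f_\theta-\xi)$. The best threshold has agreement at least $J(\theta)$ and can be found by sorting.

Each update map is 2-Lipschitz, so polynomially many updates can be simulated with polynomially many bits of precision. A polynomial-time curator that reaches $J\ge0.51$ would therefore yield a halfspace with agreement above $1/2+\delta$. ∎
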